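\documentclass[numbers,preprint,12pt]{elsarticle}
\journal{}

\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Sharp Blaschke--Santal\'o and transport inequalities \\ for centered Gaussian laws tilted by negative powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A centered Gaussian law tilted by a product of negative powers of its coordinates is dominated by the original law in the convex order. We prove that, although it is not log-concave, the tilted law also satisfies the functional Blaschke--Santal\'o inequality and Talagrand's transport inequality with the Gaussian constants. In particular, all Lipschitz functions obey the dimension-free Gaussian concentration bound. These results hold for every positive definite covariance matrix and every integrable product of negative powers of nonnegative quadratic forms. We find all equality cases of the Blaschke--Santal\'o inequality. For coordinate powers of arbitrary signs, the inequalities hold exactly when no exponent is positive, whereas the logarithmic Sobolev inequality with the Gaussian constant holds only when all exponents vanish.
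\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The Gaussian product inequality (GPI) goes back to work of Frenkel~\cite{Frenkel} on products of linear functionals. Its strong form, recently proved by Ouimet and Greaves~\cite{OG}, states that $\EE[\prod_i |X_i|^{2\nu_i}]\geq\prod_i\EE[|X_i|^{2\nu_i}]$ for every centered Gaussian vector $X$ and all positive $\nu_i$. Wei~\cite{Wei} had treated the case where all exponents are negative. When both signs occur, Lan, Ouimet and Sun~\cite{LOS} gave a lower bound involving a Schur complement, which~\cite{OG} makes unconditional, and the upper bound
\begin{equation}\label{eq:LOS}
\EE[w(X)\psi(X)]\leq\EE[w(X)]\,\EE[\psi(X)],\qquad w(x)=\prod_{j\in\mathcal{J}}|x_j|^{-2\nu_j}.
\end{equation}
Here $X$ has the nondegenerate law $\gamma_\Sigma=\mathcal{N}_d(0,\Sigma)$, the $\nu_j$ lie in $[0,1/2)$, and $\psi$ is a convex function of the coordinates outside $\mathcal{J}$ for which the expectations are finite. Their argument applies equally to convex functions of all the coordinates.

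Let $\mu$ be the probability measure proportional to $w\gamma_\Sigma$. By~\eqref{eq:LOS}, $\mu$ is less dispersed than $\gamma_\Sigma$ as far as convex functions can tell. This paper asks whether $\mu$ retains the concentration properties of $\gamma_\Sigma$ when the test functions are \emph{not} convex.

The proof of~\eqref{eq:LOS} writes $\mu$ as a mixture of centered Gaussian laws with covariance matrices below $\Sigma$. That fact does not settle the question. If $Z\sim\mathcal{N}_d(0,I_d)$ and $\xi$ is independent of $Z$ and uniform on $\{1/2,1\}$, then $\xi Z$ is such a mixture for $\Sigma=I_d$, yet the variance of its norm is of order $d$. Curvature criteria do not apply either. The Hessian of the negative log-density of $\mu$ is $\Sigma^{-1}-\sum_j 2\nu_j x_j^{-2}e_je_j^\top$, which is unbounded below.

For the Gaussian law, a sharp form of concentration is the functional Blaschke--Santal\'o inequality of Ball~\cite{Ball}; see also~\cite{AKM}. Write $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$. If $f,g\geq0$ are even and
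\begin{equation}\label{eq:constraint}
f(x)g(y)\leq\exp\big(\|x-y\|_\Sigma^2/2\big)\qquad\text{for all }x,y\in\R^d,
\end{equation}
then $\int f\,\rd\gamma_\Sigma\int g\,\rd\gamma_\Sigma\leq1$. Fathi~\cite{Fathi} showed that the version for centered functions is dual to a strengthening of Talagrand's transport inequality~\cite{Talagrand}. The counterpart for a measure $\eta$ and sets is $\eta(K)\eta(K^\circ)\leq\eta(B_2^d)^2$, where $K$ is a symmetric convex body, $K^\circ$ its polar and $B_2^d$ the unit ball. Beyond the Gaussian case, the closest results are these:
\begin{enumerate}[(a)]\setlength\itemsep{0em}
\item Klartag~\cite{Klartag} and Fathi~\cite{Fathi}: the functional and transport inequalities for Gaussian laws tilted by an even log-concave function;
\item Fradelizi and Meyer~\cite{FM} and Colesanti, Kolesnikov, Livshyts and Rotem~\cite{CKLR}: weighted Blaschke--Santal\'o inequalities for certain unconditional weights, that is, weights that are even in each coordinate;
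\item Rotem~\cite{Rotem}: the inequality for sets, for every even log-concave measure;
\item Cai~\cite{Cai}: the inequality for sets, for unconditional quasi-concave densities that are log-concave in logarithmic coordinates;
\item Boutiah, Kinzebulatov and Madou~\cite{BKM}: Poincar\'e inequalities for the Gaussian law of $N$ points in $\R^n$ tilted by $\prod_{i<j}|x^i-x^j|^{-\beta/N}$, with the Gaussian constant if $n=2$ and $\beta<4$, and with a larger constant independent of $N$ if $n\geq3$ and $\beta<(n-2)^2/(3n)$.
\end{enumerate}
Once two of the $\nu_j$ are positive, the density of $\mu$ is not even quasi-concave, and in general it is not unconditional. None of these results covers it.

We answer the question in the affirmative. Theorem~\ref{thm:main} proves the functional Blaschke--Santal\'o inequality for $\mu$ with no loss in the constant. It allows any integrable product of negative powers of nonnegative quadratic forms, together with an even log-concave factor, and so it contains~(a). The transport, concentration and Poincar\'e inequalities follow with their Gaussian constants. For the model in~(e) with a centered Gaussian factor, this gives the stronger transport inequality for all $n\geq1$ and $0<\beta<2n$. Theorem~\ref{thm:equality} finds the equality cases when there is no log-concave factor, Theorem~\ref{thm:signs} determines the admissible sign patterns for coordinate powers, and Proposition~\ref{prop:elliptical} gives the inequality for sets for a class of tilted elliptical laws.

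The results in~(a) are obtained by pushing the Gaussian inequality through a contraction. Theorem~\ref{thm:signs} shows that no such contraction exists for a nonconstant weight of the form~\eqref{eq:LOS}. Instead, we start from the mixture of~\cite{LOS} and test $f$ and $g$ against two \emph{different} components. Completing a square bounds the product by means of a third component, whose parameters are the geometric means of those of the first two. The Pr\'ekopa--Leindler inequality then integrates this bound. Log-concavity in the logarithms of mixing variables was used by Eskenazis, Nayar and Tkocz~\cite{ENT} to prove the B-inequality for certain products of Gaussian mixtures. Related mixtures appear in the work of Barthe and Klartag~\cite{BK} on spectral gaps and of Sellke~\cite{Sellke} on correlation inequalities.

Section~\ref{sec:results} contains the statements and Section~\ref{sec:proofs} their proofs. \ref{app:lemmas} collects the known inequalities that we use and puts them in the required form.

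\section{Results}\label{sec:results}

Throughout, $\Sigma$ is positive definite, $X\sim\gamma_\Sigma$, all functions and sets are Borel, and $0\cdot\infty=0$. Let $Q_1,\ldots,Q_k$ be nonzero nonnegative definite $d\times d$ matrices, let $\nu_1,\ldots,\nu_k>0$, and let $h:\R^d\to[0,\infty)$ be even and log-concave. Define
\begin{equation}\label{eq:mu}
w(x)=\prod_{j=1}^k(x^\top Q_jx)^{-\nu_j},\qquad
\mu(\rd x)=\frac{w(x)h(x)}{\EE[w(X)h(X)]}\,\gamma_\Sigma(\rd x),
\end{equation}
under the standing assumption that $0<\EE[w(X)h(X)]<\infty$. The setting of~\eqref{eq:LOS} corresponds to $Q_j=e_je_j^\top$, $\nu_j<1/2$ and $h\equiv1$. In general the $Q_j$ need not commute, and $k$ may exceed $d$.

For $f\geq0$, put $f_*(x)=\sqrt{f(x)f(-x)}$, so that $f_*=f$ when $f$ is even. With this notation, the main inequality needs no symmetry assumption on the test functions.

\begin{theorem}[Blaschke--Santal\'o inequality]\label{thm:main}
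Let $\mu$ be as in~\eqref{eq:mu}. If $f,g:\R^d\to[0,\infty)$ satisfy~\eqref{eq:constraint}, then
\begin{equation}\label{eq:main}
\int f_*\,\rd\mu\times\int g\,\rd\mu\leq1.
\end{equation}
\end{theorem}

For probability measures $P_0,P_1$ on $\R^d$, let $\mathcal{T}_\Sigma(P_0,P_1)$ be the infimum of $\EE[\|U-V\|_\Sigma^2]$ over all couplings with $U\sim P_0$ and $V\sim P_1$. Let $H(\cdot\,|\,\cdot)$ denote relative entropy. A measure or set is called symmetric if it is invariant under $x\mapsto-x$.

\begin{corollary}\label{cor:transport}
Let $\mu$ be as in~\eqref{eq:mu}. If $P_0$ is symmetric and $P_1$ is arbitrary, then
\begin{equation}\label{eq:transport}
\mathcal{T}_\Sigma(P_0,P_1)\leq2H(P_0\,|\,\mu)+2H(P_1\,|\,\mu).
\end{equation}
In particular, Talagrand's inequality $\mathcal{T}_\Sigma(\mu,P)\leq2H(P\,|\,\mu)$ holds for every $P$.
\end{corollary}

The next corollary answers the question raised in the introduction. Its constants depend neither on the dimension nor on the exponents, however close these are to the integrability threshold.

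\begin{corollary}\label{cor:concentration}
Let $\mu$ be as in~\eqref{eq:mu}.
\begin{enumerate}[(i)]
\item If $F:\R^d\to\R$ is $1$-Lipschitz for $\|\cdot\|_\Sigma$, then $F\in L^1(\mu)$ and
\begin{equation}\label{eq:concentration}
\int\exp\Big\{\lambda\Big(F-\int F\,\rd\mu\Big)\Big\}\,\rd\mu\leq e^{\lambda^2/2},\qquad\lambda\in\R.
\end{equation}
\item If $A$ is symmetric, $r\geq0$, and $\|x-y\|_\Sigma\geq r$ for all $x\in A$ and $y\in A'$, then $\mu(A)\mu(A')\leq e^{-r^2/2}$.
\item If $u\in C_c^\infty(\R^d)$ has even part $u_{\mathrm{ev}}$, then
\[
\Var_\mu(u)+\Var_\mu(u_{\mathrm{ev}})\leq\int\nabla u^\top\Sigma\nabla u\,\rd\mu.
\]
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:gas}
Take $d=nN$, $\Sigma=I_d$, $h\equiv1$ and $w(x)=\prod_{i<j}|x^i-x^j|^{-\beta/N}$, where $N\geq2$, $x^i\in\R^n$ and $0<\beta<2n$. Any two indices are adjacent in a fraction $2/N$ of the orderings $\sigma$ of $\{1,\ldots,N\}$. Hence $w$ is the geometric mean of the functions $\prod_{i<N}|x^{\sigma(i)}-x^{\sigma(i+1)}|^{-\beta/2}$. Integrating one point at a time shows that each of these has a finite Gaussian mean, because $\beta/2<n$. By H\"older's inequality, $\EE[w(X)]<\infty$, so both corollaries apply to the model in~(e). For $n\geq3$, the result of~\cite{BKM} also allows noncentered Gaussian factors, which we do not treat.
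\end{remark}

Gaussian test functions give an inequality between moments. Recall that the geometric mean of two positive definite matrices $\Sigma_0,\Sigma_1$ is the unique positive definite solution $\Sigma$ of $\Sigma\Sigma_0^{-1}\Sigma=\Sigma_1$.

\begin{corollary}\label{cor:covariance}
In the setting of~\eqref{eq:mu}, suppose that $\Sigma$ is the geometric mean of $\Sigma_0$ and $\Sigma_1$. Then
\[
\int wh\,\rd\gamma_{\Sigma_0}\times\int wh\,\rd\gamma_{\Sigma_1}\leq\Big(\int wh\,\rd\gamma_\Sigma\Big)^2.
\]
\end{corollary}

Without the factor $w$, this is the strong Gaussian B-inequality; see~\cite{CFM}. When $h\equiv1$, all extremal pairs in Theorem~\ref{thm:main} are of Gaussian type, and the matrices $Q_j$ determine which ones occur.

\begin{theorem}[Equality cases]\label{thm:equality}
In Theorem~\ref{thm:main}, let $h\equiv1$. Equality holds in~\eqref{eq:main} if and only if, almost everywhere,
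\begin{equation}\label{eq:extremal}
\begin{aligned}
f(x)&=c\,\exp\big\{(\|x\|_\Sigma^2-\|x\|_{\Sigma_0}^2)/2-b^\top\Sigma^{-1}x\big\},\\
g(y)&=c^{-1}\exp\big\{(\|y\|_\Sigma^2-\|y-b\|_{\Sigma_1}^2)/2\big\},
\end{aligned}
\end{equation}
where $c>0$, $b\in\R^d$, $\Sigma_0$ is positive definite, $\Sigma_1=\Sigma\Sigma_0^{-1}\Sigma$, and, for every $j$, $Q_jb=0$ and $Q_j\Sigma_0$ is a scalar multiple of $Q_j\Sigma$.
\end{theorem}

\begin{remark}
The choice $b=0$, $\Sigma_0=\lambda\Sigma$ with $\lambda>0$ is always extremal. Suppose that $w$ is as in~\eqref{eq:LOS} with a negative power on every coordinate. Then $b=0$ and $\Sigma_0=D\Sigma$ with $D$ diagonal, and the symmetry of $\Sigma_0$ gives $D_{ii}=D_{jj}$ whenever $\Sigma_{ij}\neq0$. Thus there is no other choice unless the coordinates of $X$ split into independent groups.
\end{remark}

We now return to exponents of arbitrary signs. The next theorem shows that a single positive exponent destroys the Gaussian constant, whatever the covariance matrix and the other exponents may be. It also identifies a Gaussian inequality that negative powers do not preserve.

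\begin{theorem}[Admissible signs]\label{thm:signs}
Let $\alpha\in(-1/2,\infty)^d$, and let $\mu_\alpha$ be the probability measure proportional to $\prod_{i=1}^d|x_i|^{2\alpha_i}\gamma_\Sigma(\rd x)$.
\begin{enumerate}[(i)]
\item Each of the inequalities~\eqref{eq:main}, \eqref{eq:transport} and~\eqref{eq:concentration} holds for $\mu_\alpha$, for all admissible test functions or measures, if and only if $\alpha_i\leq0$ for every $i$.
\item For no $\alpha$ can the bound $e^{\lambda^2/2}$ in~\eqref{eq:concentration} be replaced by $e^{\kappa\lambda^2/2}$ with $\kappa<1$.
\item The logarithmic Sobolev inequality
\begin{equation}\label{eq:LSI}
\int u^2\log u^2\,\rd\mu_\alpha\leq2\int\nabla u^\top\Sigma\nabla u\,\rd\mu_\alpha
\end{equation}
holds for all smooth $u$ with $\int u^2\,\rd\mu_\alpha=1$ if and only if $\alpha=0$.
\end{enumerate}
\end{theorem}

Inequality~\eqref{eq:LSI} passes from $\gamma_\Sigma$ to its image under any map that is $1$-Lipschitz for $\|\cdot\|_\Sigma$. Hence $\mu_\alpha$ is not such an image when $\alpha\neq0$.

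Finally, the homogeneity of $w$ leads to an inequality for sets. It applies to Gaussian laws, Student laws and uniform laws on centered ellipsoids, among others.

\begin{proposition}\label{prop:elliptical}
Let $Y$ have density $\rho(\|x\|_\Sigma)$ on $\R^d$, where $\rho:[0,\infty)\to[0,\infty)$ is nonincreasing and $t\mapsto\rho(e^t)$ is log-concave. Let $w$ be as in~\eqref{eq:mu}, with $\EE[w(Y)]<\infty$. For a symmetric convex body $K$, put $K^\circ=\{y:x^\top\Sigma^{-1}y\leq1\text{ for all }x\in K\}$. Then
\[
\EE\big[w(Y)\ind_{\{Y\in K\}}\big]\times\EE\big[w(Y)\ind_{\{Y\in K^\circ\}}\big]\leq\EE\big[w(Y)\ind_{\{\|Y\|_\Sigma\leq1\}}\big]^2.
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

The substitution $x=\Sigma^{1/2}z$ replaces $Q_j$ by $\Sigma^{1/2}Q_j\Sigma^{1/2}$ and preserves the assumptions on $h$. We therefore take $\Sigma=I_d$, except in the proofs of Corollary~\ref{cor:covariance} and Theorem~\ref{thm:signs}, and we write $|\cdot|$ for the Euclidean norm. The central step is identity~\eqref{eq:key} below. Its right-hand side is a product of two factors, each at most $1$. This gives the inequality, and requiring both factors to equal $1$ gives the equality cases.

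\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
For $q,a>0$, the gamma integral can be written as
\[
q^{-a}=\frac{1}{2^a\Gamma(a)}\int_\R\exp(at-e^tq/2)\,\rd t.
\]
Let $\nu=(\nu_1,\ldots,\nu_k)$. For $t\in\R^k$ and a function $u\geq0$ on $\R^d$, define
\[
A_t=\sum_{j=1}^ke^{t_j}Q_j,\qquad
L_u(t)=e^{\nu^\top t}\int_{\R^d}u(x)h(x)\,e^{-x^\top(I_d+A_t)x/2}\,\rd x.
\]
Each $x^\top Q_jx$ is positive almost everywhere, so Tonelli's theorem gives
\begin{equation}\label{eq:mixture}
\int_{\R^k}L_u(t)\,\rd t=C\int u\,\rd\mu,
\end{equation}
where $C\in(0,\infty)$ does not depend on $u$.

Fix $s,t\in\R^k$, and put $m=(s+t)/2$ and $M=I_d+A_m$. Since $e^{m_j}=e^{s_j/2}e^{t_j/2}$,
\begin{equation}\label{eq:square}
\Delta(x,y):=x^\top A_sx+y^\top A_ty-2x^\top A_my
=\sum_{j=1}^k\big|Q_j^{1/2}(e^{s_j/2}x-e^{t_j/2}y)\big|^2\geq0.
\end{equation}
Define
\[
\tilde f(x)=f(x)\,e^{x^\top(A_m-A_s)x/2},\qquad
\tilde g(y)=g(y)\,e^{y^\top(A_m-A_t)y/2}.
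\]
We have
\[
x^\top(A_m-A_s)x+y^\top(A_m-A_t)y=(x-y)^\top A_m(x-y)-\Delta(x,y),
\]
and therefore
\begin{equation}\label{eq:key}
\tilde f(x)\tilde g(y)\,e^{-(x-y)^\top M(x-y)/2}
=\big\{f(x)g(y)\,e^{-|x-y|^2/2}\big\}\times e^{-\Delta(x,y)/2}.
\end{equation}
By~\eqref{eq:constraint} and~\eqref{eq:square}, both factors on the right are at most $1$. Lemma~\ref{lem:base} thus applies to $\tilde f$, $\tilde g$ and the probability measure $\theta$ with density proportional to $h(x)e^{-x^\top Mx/2}$. The factor that multiplies $f$ in $\tilde f$ is even, so
\[
\int\tilde f_*\,\rd\theta=e^{\nu^\top(m-s)}\frac{L_{f_*}(s)}{L_1(m)},\qquad
\int\tilde g\,\rd\theta=e^{\nu^\top(m-t)}\frac{L_g(t)}{L_1(m)}.
\]
The two exponential prefactors have product $1$. The conclusion of the lemma is therefore
\begin{equation}\label{eq:three.point}
L_{f_*}(s)\,L_g(t)\leq L_1\Big(\frac{s+t}{2}\Big)^2,\qquad s,t\in\R^k.
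\end{equation}

If $f$ and $g$ are bounded, the three functions in~\eqref{eq:three.point} are finite and integrable. Lemma~\ref{lem:PL} and~\eqref{eq:mixture} then give~\eqref{eq:main}. In general, apply this to $\min(f,\ell)$ and $\min(g,\ell)$, and let $\ell\to\infty$ by monotone convergence.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:transport}]
This is the usual duality argument; compare~\cite{BG,Fathi}. Let $\varphi,\psi$ be bounded and continuous, with $\varphi(x)+\psi(y)\leq|x-y|^2/2$. Put $f=e^\varphi$ and $g=e^\psi$. Since $P_0$ is symmetric, $\int\varphi\,\rd P_0=\int\log f_*\,\rd P_0$. The variational formula for relative entropy gives
\[
\int\varphi\,\rd P_0+\int\psi\,\rd P_1
\leq H(P_0\,|\,\mu)+H(P_1\,|\,\mu)+\log\Big(\int f_*\,\rd\mu\int g\,\rd\mu\Big).
\]
The last term is nonpositive by Theorem~\ref{thm:main}. By Kantorovich duality~\cite[Theorem~1.3]{Villani}, the supremum of the left-hand side over all such pairs is $\mathcal{T}_{I_d}(P_0,P_1)/2$. This proves~\eqref{eq:transport}. Since $\mu$ is symmetric, we may take $P_0=\mu$.
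\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:concentration}]
(i) The functions $f=e^{-\lambda F}$ and $g=e^{\lambda F-\lambda^2/2}$ satisfy~\eqref{eq:constraint}, because $|\lambda|\,|x-y|-\lambda^2/2\leq|x-y|^2/2$. As $f_*>0$, Theorem~\ref{thm:main} shows that $e^{\lambda F}$ is integrable for every $\lambda$, and hence so is $F$. Jensen's inequality and the symmetry of $\mu$ give $\int f_*\,\rd\mu\geq\exp(-\lambda\int F\,\rd\mu)$. Inserting this in~\eqref{eq:main} yields~\eqref{eq:concentration}.

(ii) Take $f=\ind_A$ and $g=e^{r^2/2}\ind_{A'}$.

(iii) Let $\kappa$ bound the operator norm of the Hessian of $u$, and let $\varepsilon>0$ satisfy $\varepsilon\kappa<1$. By Taylor's formula,
\[
\begin{aligned}
\varepsilon u(x)+\frac{|x-y|^2}{2}
&\geq\varepsilon u(y)+\varepsilon\nabla u(y)^\top(x-y)+\frac{1-\varepsilon\kappa}{2}|x-y|^2\\
&\geq\varepsilon u(y)-\frac{\varepsilon^2|\nabla u(y)|^2}{2(1-\varepsilon\kappa)}=:\log g(y).
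\end{aligned}
\]
Thus $f=e^{-\varepsilon u}$ and $g$ satisfy~\eqref{eq:constraint}, and $f_*=e^{-\varepsilon u_{\mathrm{ev}}}$. Take logarithms in~\eqref{eq:main} and expand in $\varepsilon$, using that $u$ and $\nabla u$ are bounded. The first-order terms cancel because $u$ and $u_{\mathrm{ev}}$ have the same mean. What remains is
\[
\frac{\varepsilon^2}{2}\Big\{\Var_\mu(u_{\mathrm{ev}})+\Var_\mu(u)-\int|\nabla u|^2\,\rd\mu\Big\}+O(\varepsilon^3)\leq0.
\]
Divide by $\varepsilon^2$ and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:covariance}]
Since $\Sigma_1^{-1}=\Sigma^{-1}\Sigma_0\Sigma^{-1}$, we have
\[
\|x\|_{\Sigma_0}^2+\|y\|_{\Sigma_1}^2-2x^\top\Sigma^{-1}y
=\big|\Sigma_0^{-1/2}x-\Sigma_0^{1/2}\Sigma^{-1}y\big|^2\geq0.
\]
Moreover, $\det\Sigma_0\det\Sigma_1=(\det\Sigma)^2$. Hence the continuous densities $f=\rd\gamma_{\Sigma_0}/\rd\gamma_\Sigma$ and $g=\rd\gamma_{\Sigma_1}/\rd\gamma_\Sigma$ satisfy~\eqref{eq:constraint}. They are even, and~\eqref{eq:main} is the stated inequality.
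\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:equality}]
Put $\varphi(x)=|x|^2/2-\log f(x)$ and $\psi(y)=|y|^2/2-\log g(y)$, with values in $(-\infty,\infty]$. Condition~\eqref{eq:constraint} becomes $\varphi(x)+\psi(y)\geq x^\top y$. With $B=\Sigma_0^{-1}$, the description in the theorem becomes
\begin{equation}\label{eq:quadratic}
\varphi(x)=\tfrac12x^\top Bx+b^\top x-\log c,\qquad
\psi(y)=\tfrac12(y-b)^\top B^{-1}(y-b)+\log c
\end{equation}
almost everywhere, where $Q_jb=0$ and $Q_jB=\beta_jQ_j$ for some scalars $\beta_j$.

Assume first that this description holds. Transposing gives $BQ_j=\beta_jQ_j$, so the range of $Q_j$ lies in an eigenspace of $B$, and $\beta_j>0$. With $\kappa=\prod_j\beta_j^{-\nu_j}$, it follows that $w(B^{\pm1/2}z)=\kappa^{\pm1}w(z)$. Also, $w(z+b)=w(z)$. The substitutions $x=B^{-1/2}z$ and $y=b+B^{1/2}z$ give
\[
\int f_*\,\rd\mu=c\,\kappa^{-1}(\det B)^{-1/2},\qquad
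\int g\,\rd\mu=c^{-1}\kappa\,(\det B)^{1/2},
\]
so equality holds in~\eqref{eq:main}.

Conversely, assume equality in~\eqref{eq:main}. Both integrals are then positive and finite. Consequently, $L_{f_*}$ and $L_g$ are everywhere positive. They are finite by~\eqref{eq:three.point} and integrable by~\eqref{eq:mixture}. The equality statement in Lemma~\ref{lem:PL} provides $s=m+\tau$ and $t=m-\tau$ at which~\eqref{eq:three.point} is an equality. For this pair, $\tilde f$ and $\tilde g$ attain equality in Lemma~\ref{lem:base}. Hence there are an invertible affine map $Tx=Bx+b$ and a set $E$ of full Lebesgue measure such that the left-hand side of~\eqref{eq:key} equals $1$ at $(x,Tx)$ for all $x\in E$. Both factors on the right must then equal $1$, that is,
\begin{equation}\label{eq:contact}
\varphi(x)+\psi(Tx)=x^\top Tx,\qquad\Delta(x,Tx)=0,\qquad x\in E.
\end{equation}
By~\eqref{eq:square}, the second identity says that the affine map $x\mapsto Q_j(e^{s_j/2}x-e^{t_j/2}Tx)$ vanishes on $E$, and hence everywhere. Therefore $Q_jb=0$ and $Q_jB=e^{(s_j-t_j)/2}Q_j$.

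The first identity in~\eqref{eq:contact} shows that $\varphi$ and $\psi\circ T$ are finite on $E$. Combined with $\varphi(x')+\psi(Tx)\geq(x')^\top Tx$, it gives $\varphi(x')-\varphi(x)\geq(Tx)^\top(x'-x)$ for $x,x'\in E$. Using this also with $x$ and $x'$ exchanged, we obtain
\[
0\leq\varphi(x')-\varphi(x)-(Tx)^\top(x'-x)\leq(x'-x)^\top B(x'-x).
\]
Thus $\varphi$ is Lipschitz on bounded subsets of the dense set $E$. Its continuous extension from $E$ to $\R^d$ satisfies the same inequalities, so it is differentiable with gradient $T$. It follows that $B$ is symmetric. It is nonnegative definite by the last display and invertible, hence positive definite. Integrating the gradient gives the formula for $\varphi$ in~\eqref{eq:quadratic} on $E$. Then~\eqref{eq:contact} gives the formula for $\psi$ on $T(E)$, which has full measure.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:signs}]
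Let $w_\alpha(x)=\prod_l|x_l|^{2\alpha_l}$. The density of $\gamma_\Sigma$ is at most $Ce^{-c|x|^2}$ for some $C,c>0$. Hence $w_\alpha(X)e^{a|X|}$ is integrable for every $a$, and the same holds if some factors of $w_\alpha$ are omitted.

Fix $i$, and set $v=e_i/\|e_i\|_\Sigma$ and $F(x)=v^\top\Sigma^{-1}x$. The function $F$ is $1$-Lipschitz for $\|\cdot\|_\Sigma$, has mean zero under $\mu_\alpha$, and satisfies $\nabla F^\top\Sigma\nabla F=1$. Completing the square gives
\begin{equation}\label{eq:shift}
\int e^{\lambda F}\,\rd\mu_\alpha=e^{\lambda^2/2}R(\lambda),\qquad
R(\lambda)=\frac{\EE[w_\alpha(X+\lambda v)]}{\EE[w_\alpha(X)]}.
\end{equation}
In particular, $R$ is smooth, positive and even, with $R(0)=1$. Only the $i$th coordinate is shifted, so Fatou's lemma yields
\begin{equation}\label{eq:Fatou}
\liminf_{\lambda\to\infty}\lambda^{-2\alpha_i}R(\lambda)>0.
\end{equation}
Thus $R(\lambda)\to\infty$ if $\alpha_i>0$. If $\alpha_i<0$, then $R(\lambda)\to0$. Indeed, given the other coordinates, $X_i$ is Gaussian with a fixed positive variance. The conditional mean of $|X_i+\lambda v_i|^{2\alpha_i}$ is therefore bounded by a constant and tends to zero, and dominated convergence applies.

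(i) If no $\alpha_i$ is positive, the three inequalities hold by Theorem~\ref{thm:main} and its corollaries, with Lemma~\ref{lem:base} in place of the theorem when $\alpha=0$. If some $\alpha_i$ is positive, then~\eqref{eq:shift} contradicts~\eqref{eq:concentration} for large $\lambda$. The other two inequalities fail as well, since each implies~\eqref{eq:concentration}. For~\eqref{eq:main}, this was shown in the proof of Corollary~\ref{cor:concentration}. Inequality~\eqref{eq:transport} with $P_0=\mu_\alpha$ bounds the $L^1$ transport distance from $\mu_\alpha$ to any $P$ by $\{2H(P\,|\,\mu_\alpha)\}^{1/2}$, which is equivalent to~\eqref{eq:concentration} by the theorem of Bobkov and G\"otze~\cite{BG}.

(ii) By~\eqref{eq:Fatou}, $R(\lambda)$ cannot be bounded by $e^{-(1-\kappa)\lambda^2/2}$ with $\kappa<1$.

(iii) For $\alpha=0$, this is the inequality of Gross~\cite{Gross}. Conversely, assume~\eqref{eq:LSI}, and let $r=\log R$. Taking $u$ proportional to $e^{\lambda F/2}$ and using~\eqref{eq:shift}, we get
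\[
\lambda^2/2+\lambda r'(\lambda)-r(\lambda)\leq\lambda^2/2.
\]
Hence $r(\lambda)/\lambda$ is nonincreasing on $(0,\infty)$. Its limit at $0$ is $r'(0)=0$, and its lower limit at infinity is nonnegative by~\eqref{eq:Fatou}. Therefore $R\equiv1$, which excludes both $\alpha_i>0$ and $\alpha_i<0$. Since $i$ was arbitrary, $\alpha=0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:elliptical}]
We use a radial reduction in the manner of~\cite{Ball,FM}. Let $\delta=d-2\sum_j\nu_j$, so that $w$ is homogeneous of degree $\delta-d$. Since $\rho$ is bounded away from zero near the origin, $w$ is integrable there. Polar coordinates show that $\delta>0$ and that $w$ is integrable on the unit sphere $\mathbb{S}^{d-1}$. In particular, the measure $\mu$ in~\eqref{eq:mu} with $h\equiv1$ is well defined.

For $z>0$, put $\Psi(z)=\int_0^z\rho(r)r^{\delta-1}\,\rd r\in(0,\infty)$. The function $\Psi$ is nondecreasing, and $z^{-\delta}\Psi(z)=\int_0^1\rho(zr)r^{\delta-1}\,\rd r$ is nonincreasing. Moreover, $\Psi(e^t)=\int_{-\infty}^t\rho(e^s)e^{\delta s}\,\rd s$ is log-concave in $t$, because marginals of log-concave functions are log-concave~\cite{Prekopa}.

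Let $a$ and $b$ be the radial functions of $K$ and $K^\circ$. Define even, $1$-homogeneous functions $p,q\geq0$ on $\R^d$ by
\[
p(u)^{-\delta}=\frac{\Psi(a(u))}{\Psi(1)},\qquad
q(u)^{-\delta}=\frac{\Psi(b(u))}{\Psi(1)},\qquad u\in\mathbb{S}^{d-1}.
\]
Let $u,v\in\mathbb{S}^{d-1}$ satisfy $c=u^\top v\in(0,1]$. Polarity gives $a(u)b(v)\leq1/c$, and the three properties of $\Psi$ yield
\[
\Psi(a(u))\Psi(b(v))\leq\Psi\big(\sqrt{a(u)b(v)}\big)^2\leq\Psi(c^{-1/2})^2\leq c^{-\delta}\Psi(1)^2.
\]
Thus $p(u)q(v)\geq u^\top v$, which is trivially true also when $u^\top v\leq0$. By homogeneity, $p(x)^2+q(y)^2\geq2x^\top y$ for all $x,y$. The even functions
\[
f(x)=e^{(|x|^2-p(x)^2)/2},\qquad g(y)=e^{(|y|^2-q(y)^2)/2}
\]
therefore satisfy~\eqref{eq:constraint}. In polar coordinates,
\[
\int f\,\rd\mu
=\frac{\int_{\mathbb{S}^{d-1}}w(u)p(u)^{-\delta}\,\rd u}{\int_{\mathbb{S}^{d-1}}w(u)\,\rd u}
=\frac{\EE[w(Y)\ind_{\{Y\in K\}}]}{\EE[w(Y)\ind_{\{|Y|\leq1\}}]}.
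\]
The same identity holds with $g$, $q$ and $K^\circ$ in place of $f$, $p$ and $K$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\appendix

\section{Technical lemmas}\label{app:lemmas}

We use the Pr\'ekopa--Leindler inequality~\cite{Prekopa} at the midpoint, together with Dubuc's description of its equality cases~\cite{Dubuc}.

\begin{lemma}\label{lem:PL}
Let $F,G,L:\R^k\to[0,\infty)$ be integrable, with $F(s)G(t)\leq L((s+t)/2)^2$ for all $s,t$. Then $\int F\int G\leq(\int L)^2$. If the two sides are equal and positive, there are $a>0$ and $\tau\in\R^k$ such that $F(m+\tau)=aL(m)$ and $G(m-\tau)=a^{-1}L(m)$ for almost every $m$.
\end{lemma}

Write $\gamma=\gamma_{I_d}$. Part~(i) of the next lemma is Theorem~1.1 of Fathi~\cite{Fathi}. Part~(ii) is Caffarelli's contraction theorem~\cite{Caffarelli}, in the form stated in~\cite[Theorem~1.5]{Rotem}.

\begin{lemma}\label{lem:known}
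\begin{enumerate}[(i)]
\item Let $P_0,P_1$ have finite relative entropy with respect to $\gamma$, and let $P_0$ have mean zero. Then $\mathcal{T}_{I_d}(P_0,P_1)\leq2H(P_0\,|\,\gamma)+2H(P_1\,|\,\gamma)$. If equality holds, then $P_0$ and $P_1$ are nondegenerate Gaussian laws.
\item A probability measure with an even log-concave density with respect to $\gamma$ is the image of $\gamma$ under an odd $1$-Lipschitz map.
\end{enumerate}
\end{lemma}

The last lemma restates these facts in the form used in Section~\ref{sec:proofs}. For even $f$ and $g$, the inequality is due to Klartag~\cite{Klartag}, and independently to Barthe and Cordero-Erausquin. The use of a contraction in its proof is taken from~\cite{Klartag}.

\begin{lemma}\label{lem:base}
Let $M$ be positive definite, and let $\theta$ be a probability measure with density proportional to $h(x)e^{-x^\top Mx/2}$, where $h$ is even and log-concave. Suppose that $f,g:\R^d\to[0,\infty)$ satisfy
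\begin{equation}\label{eq:constraint.M}
f(x)g(y)\leq e^{(x-y)^\top M(x-y)/2},\qquad x,y\in\R^d.
\end{equation}
Then $\int f_*\,\rd\theta\int g\,\rd\theta\leq1$. If $h\equiv1$ and the product equals $1$, there is an invertible affine map $T$ such that~\eqref{eq:constraint.M} is an equality at $(x,Tx)$ for almost every $x$.
\end{lemma}

\begin{proof}
A linear change of variables reduces the lemma to $M=I_d$. First let $h\equiv1$. We may assume that $a=\int f_*\,\rd\gamma$ and $b=\int g\,\rd\gamma$ are positive. The functions $u(x)=f(x)e^{-|x|^2/2}$ and $v(y)=g(y)e^{-|y|^2/2}$ satisfy $u(x)v(y)\leq e^{-x^\top y}$. Since $a,b>0$, there are a basis $x_1,\ldots,x_d$ with $u(\pm x_i)>0$ and affinely independent points $y_0,\ldots,y_d$ with $v(y_i)>0$. Hence, for some constant $C$,
\[
v(y)\leq C\exp\big(-\max_i|x_i^\top y|\big),\qquad
u_*(x)^2\leq C\exp\big(-\max_{i,j}x^\top(y_i-y_j)\big).
\]
Thus $u_*$ and $v$ are bounded and decay exponentially. It follows that $a$ and $b$ are finite, and that $P_0=f_*\gamma/a$ and $P_1=g\gamma/b$ have finite second moments. Since $z|\log z|/\sqrt z$ is bounded on bounded subsets of $(0,\infty)$, we also have $\log f_*\in L^1(P_0)$ and $\log g\in L^1(P_1)$.

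The function $\log f$ is bounded above by the quadratic $|x-y_0|^2/2-\log g(y_0)$, and $P_0$ is symmetric. Therefore $\int\log f\,\rd P_0=\int\log f_*\,\rd P_0$. If $\pi$ is an optimal coupling of $P_0$ and $P_1$, then~\eqref{eq:constraint.M} and Lemma~\ref{lem:known}(i) give
\[
\begin{aligned}
\log(ab)&=\int\{\log f(x)+\log g(y)\}\,\rd\pi(x,y)-H(P_0\,|\,\gamma)-H(P_1\,|\,\gamma)\\
&\leq\tfrac12\mathcal{T}_{I_d}(P_0,P_1)-H(P_0\,|\,\gamma)-H(P_1\,|\,\gamma)\leq0.
\end{aligned}
\]
If $ab=1$, both inequalities are equalities. By the second, $P_0$ and $P_1$ are nondegenerate Gaussian laws, so their unique optimal coupling is induced by an invertible affine map $T$. By the first, \eqref{eq:constraint.M} is an equality $\pi$-almost everywhere. This proves the equality statement.

For general $h$, let $S$ be the map from Lemma~\ref{lem:known}(ii) that sends $\gamma$ to $\theta$. The functions $f\circ S$ and $g\circ S$ satisfy~\eqref{eq:constraint.M} because $S$ is $1$-Lipschitz, and $(f\circ S)_*=f_*\circ S$ because $S$ is odd. The case $h\equiv1$ now gives the inequality.
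\end{proof}

\end{document}
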